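# The Mean Potential Needed to Approximate Sums of Absolute Values by Random Neural Networks with a Bounded Number of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bipolar and clamped extensions of Gelenbe's random neural network (BGNN and CGNN) are both universal approximators. We ask how large the mean potentials of their neurons must be. The networks are feedforward and of any width, with fixed numbers of layers and output neurons. The target is a fixed linear combination of absolute values of affine functions on $[0,1]^s$. Let $\mu\ge1$ be the largest number of its creases through one point, and assume that this number is attained in the interior. For a BGNN with $k$ positive and $k$ negative output neurons, the least potential that gives uniform error $\epsilon$ is
$$\exp\Big[\Big(\frac{2\mu}{9\pi^2k}+o(1)\Big)\log^3\frac1\epsilon\Big]\qquad(\epsilon\to0),$$
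and one hidden layer attains this rate. For a CGNN with one output neuron it is $\exp\Theta(1/\epsilon)$. With $K$ output neurons it is still at least $\exp(\epsilon^{-c/K})$.

## 1 Introduction

In Gelenbe's random neural network (GNN) [1], each neuron stores an integer number of spikes, called its potential. Gelenbe, Mao and Li [3] took mean potentials as the output and proved that two extensions are universal approximators. The bipolar network (BGNN) [2] has positive and negative neurons, while the clamped network (CGNN) adds a constant to its output. In [4] they showed that $s$ hidden layers suffice for functions of $s$ variables, with two output neurons for the BGNN and only one for the CGNN. A later shallow approximator, due to Yin and Gelenbe, is surveyed in [5, Section III]. The qualitative fact that one hidden layer suffices belongs to the theory of ridge functions [6], and we do not claim it.

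These results put the two extensions on an equal footing, but they do not say how many spikes must be stored. We answer this question for sums of absolute values of affine functions, with the numbers of layers and outputs fixed. The BGNN needs a potential that is quasi-polynomial in $1/\epsilon$. We find the exact constant in the exponent when the outputs come in opposite pairs and the largest crossing of creases occurs in the interior. The CGNN needs a potential that is exponential in a power of $1/\epsilon$. For $\sum_{i=1}^s|x_i-\frac12|$, the best networks of the two types in [4, Theorems 9 and 11] therefore have potentials
$$\exp\Big[\Big(\frac{2s}{9\pi^2}+o(1)\Big)\log^3\frac1\epsilon\Big]\qquad\text{and}\qquad\exp\Theta(1/\epsilon).$$

The closest lower bound that we know is that of Attali [7], who compares shallow analytic networks with bounded coefficients to polynomials. Our bound for the one-output CGNN is of the same kind. That comparison fails for the BGNN, whose output can have poles very near the cube. Here the starting point is Newman's rational approximation of $|x|$ [8], whose optimal error in degree $n$ has order $e^{-\pi\sqrt n}$ [9], and which Telgarsky applied to neural networks [10]. We use Newman's product and logarithmic integral, and the tapered nodes discussed in [11].

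The GNN imposes a further constraint. The relevant poles of its output neurons must nearly cancel, so they come in clusters of at least two. We are thus led to rational functions with *square* denominators. The Riemann–Hurwitz formula limits their accuracy, and a classical Belyi map attains the limit.

Section 2 describes the models. Section 3 treats a single corner in one variable. Section 4 proves the main theorems for $s$ variables, and Section 5 draws conclusions.

## 2 The GNN, its Extensions and their Potentials

We use the feedforward networks of [4], with $L\ge1$ hidden layers and $K$ output neurons. The input $X=(x_1,\dots,x_s)\in[0,1]^s$ is carried by $s$ neurons with firing rate 1 and excitation probabilities $q_i=x_i$. Every other neuron has stationary excitation probability
$$q_i=\frac{a_{i0}+\sum_j a_{ij}q_j}{b_{i0}+\sum_j b_{ij}q_j},\qquad a_{ij},b_{ij}\ge0,\tag{1}$$
where $j$ runs over all earlier layers.

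For a positive neuron, the numerator is the arrival rate of positive signals. The denominator is its firing rate plus the arrival rate of negative signals. For a negative neuron the two kinds of signal are exchanged. The weights leaving a neuron sum to at most its firing rate.

We require positive denominators and $q_i<1$ in (1) throughout the cube. The mean potential then has absolute value $A_i=q_i/(1-q_i)$. The output is
$$y(X)=y_0+\sum_{i=1}^K\sigma_iA_i(X),\tag{2}$$
where the sum is over the output neurons and $\sigma_i=\pm1$ is the polarity. In a BGNN, $y_0=0$. In a CGNN, all neurons are positive and the clamping constant $y_0$ is arbitrary.

A network has *potential at most* $B$, where $B\ge1$, if $A_i(X)\le B$ for all non-input neurons and all $X$. Our lower bounds use this only for the output neurons. In our constructions the hidden neurons have $A_i\le1$.

### 2.1 The Target Functions

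We approximate a fixed function
$$f(X)=\ell_0(X)+\sum_{j=1}^J\gamma_j|\ell_j(X)|,\qquad J\ge1,\quad\gamma_j\ne0.\tag{3}$$
Here the $\ell_j$ are affine, and the *creases* $\{\ell_j=0\}$, $j\ge1$, are distinct hyperplanes meeting the open cube. These are the non-affine functions on the cube computed by ReLU networks with one hidden layer.

Let $\mu$ and $\bar\mu$ be the largest numbers of creases through a point of the open and of the closed cube, respectively. If $s=1$, then $\mu=\bar\mu=1$. For $\sum_i|x_i-\frac12|$ we have $\mu=\bar\mu=s$.

Throughout, $\epsilon$ is small, logarithms are natural, and
$$T=\log(1/\epsilon).$$
Positive constants $c,C$ and implied constants may depend on $s,f,L,K$, unless they are called absolute. They never depend on the width or the weights. Zeros and poles are counted with multiplicity.

## 3 Approximation of a Corner in One Variable

### 3.1 Technical Premises

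We use the following classical facts. See [12] for the first three and [13, Theorem 3.13] for the last.

- (Bernstein) A polynomial of degree at most $n\ge1$ has uniform distance at least $cr/n$ from $|x|$ on $[-r,r]$.
- (Jackson) A fixed Lipschitz function on the cube is within $C/n$ of a polynomial of degree at most $n$.
- If $\deg Q\le N$ and $|Q|\le1$ at the $N+1$ Chebyshev nodes of $[0,1]$, then $|Q(z)|\le C\log(2N)e^{2N\sqrt{|z|}}$ for complex $z$. This combines the bound on the Lebesgue constant with Bernstein's growth inequality.
- (Fejér–Riesz, after a Möbius map) Let $\psi$ be rational, without poles in the closed upper half-plane, and $O(|\xi|^{-2})$ at infinity. Then the arc-length integral of $|\psi|$ over any upper semicircle $|\xi|=r$ is at most $\frac12\int_{\mathbb R}|\psi|$.

We also use Newman's kernel
$$\kappa(x)=\log\Big|\frac{1+x}{1-x}\Big|,\qquad\int_0^\infty\kappa(x)\frac{dx}{x}=\frac{\pi^2}2.\tag{4}$$
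*Logarithmic measure* means $dx/x$.

The next five lemmas are proved in the Appendix. The first replaces a network by polynomials on a small square.

**Lemma 1.** *Fix $L,K$, a point $X^*$ of the open cube, vectors $e_1,e_2\in\mathbb R^s$, and a sufficiently small $h>0$. For every network (2) of potential at most $B$ there are a constant $y_1$ and real polynomials $u_1,\dots,u_K$ in $(z_1,z_2)$, of degree $O(\log(B/\epsilon))$, with the following properties. For complex $|z_1|,|z_2|\le1$ we have $|u_i|\le10$. On $[-1,1]^2$,*
$$\frac1{3B}\le u_i\le2,\qquad\Big|y(X^*+hz_1e_1+hz_2e_2)-y_1-\sum_i\frac{\sigma_i}{u_i}\Big|\le\epsilon.$$

The next two go from polynomials to networks. For a finite sum
$$g(X)=\sum_b\frac{d_b}{1+b\cdot X},\qquad b\in[0,\infty)^s,\quad d_b\in\mathbb R,\tag{5}$$
write $\|g\|=\sum|d_b|$. Lemma 2 is a quantitative form of the familiar device of differentiating with respect to the weights [6].

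**Lemma 2.** *Let $1\le n\le N$, and let $P$ be a real polynomial of degree at most $n$ with $|P|\le1$ on the cube. There is a sum (5) such that*
$$\|g\|\le(CN/n)^{Cn},\qquad|P-g|\le2^{-N}(CN/n)^{Cn}\ \text{ on the cube}.$$
*It uses $(N+1)^s$ vectors $b$, which depend only on $N$ and $s$.*

**Lemma 3.** *Given finitely many sums (5), one hidden layer, with two neurons of mean potential at most 1 for each $b$, can drive all of the following output neurons:*

*(a) for each $g$ with $\|g\|\le1$ and $g>0$ on the cube, a neuron of either polarity with $A=1/g-1$;*

*(b) for each $g$, a positive neuron with $A-g$ constant and $A\le\|g\|$.*

The fourth lemma is a finite version of the classical minimum modulus theorems for entire functions of small order.

**Lemma 4.** *Let $U$ be a polynomial of degree at most $n$, where $n\ge2$, with $U(0)\ne0$. Let $d\in(0,\infty]$ be the least modulus of its zeros. Outside a set of logarithmic measure at most $C\log n$, with $C$ absolute, every $x>0$ satisfies either*
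$$x\le\frac d{2n}\ \text{ and }\ |U(x)|\ge\tfrac12|U(0)|,\qquad\text{or}\qquad x\ge d\ \text{ and }\ |U(x)|\ge10|U(0)|.$$

The last one supplies a Newman product.

**Lemma 5.** *Let $a_j=\epsilon e^{\pi\sqrt{6j}}$, and let $m$ be least with $a_m\ge T^2$. Put*
$$p(x)=\prod_{j=0}^m(x+a_j)^2,\qquad\rho(x)=\frac{p(-x)}{p(x)}.$$
*Then $m=O(T^2)$, $\log p(1)=O(T^2\log T)$ and $\log p(0)\sim-T^3/(9\pi^2)$. For $0<x\le1$,*
$$\rho(x)\ge0,\qquad1-\rho(x)\ge c\min(1,x/\epsilon),\qquad x\rho(x)^3\le T^C\epsilon.$$

### 3.2 BGNN Approximation of a Corner

We first count the zeros that a corner forces on the polynomials of Lemma 1. For general rational functions the constant in (6) would be $1/\pi^2$. The extra factor $4/3$ arises because every numerator here is $\pm1$.

**Lemma 6.** *Fix $K$ and $C_0$, and let $\epsilon\le t\le\exp(-T^{3/4})$. Let $u_1,\dots,u_K$ be real polynomials of degree at most $C_0T^3$, positive on $[-t,t]$, with $|u_i|\le10$ on the disc $|x|\le\frac12$. Suppose that*
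$$\Big|\sum_i\frac{\sigma_i}{u_i(x)}-\alpha-\beta x-\gamma|x|\Big|\le2\epsilon\quad\text{on }[-t,t],$$
*where $\sigma_i=\pm1$, the numbers $\alpha,\beta,\gamma$ are real, and $1/C_0\le|\gamma|\le C_0$. Then the number $N$ of zeros of $D=\prod_iu_i$ in the disc $|x|\le t$ satisfies*
$$N\ge\frac4{3\pi^2}\log^2\frac t\epsilon-O(T^{3/2}),\tag{6}$$
*with an implied constant depending only on $K$ and $C_0$.*

**Proof:** We may assume that $N\le T^2$. Put $\eta=\epsilon/t$ and
$$\varphi(\xi)=\frac{2\xi}{1+\xi^2},\qquad E(\xi)=\frac{2(\xi+i\eta)(1-i\eta\xi)}{1+\xi^2},\qquad S=\frac{\sum_j\sigma_j/u_j(t\varphi)-\alpha-\beta t\varphi}{\gamma tE}.$$
The rational function $S$ has degree $O(T^3)$ and is regular at $\xi=i$. Each of its poles in the upper half-plane $\mathbb H$ is a zero of $D(t\varphi)$ of at least the same order.

The map $\varphi$ sends $\mathbb H\cap\{|\xi|\le\frac13\}$ injectively into the upper half of the unit disc. Since $D$ is real, $D(t\varphi)$ has at most $N/2$ zeros in this set.

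*Step 1: the real line.* On $\mathbb R$ we have $|\varphi|\le1$, $|E|\ge\max(|\varphi|,\eta)$ and $|E-\varphi|\le3\eta$. Hence
$$|S(\xi)-\operatorname{sgn}\xi|\le\frac{C\eta}{\max(|\varphi(\xi)|,\eta)}.\tag{7}$$
Divide $\mathbb R$ into $O(T)$ intervals, on each of which $\xi$ has constant sign and $\max(|\varphi|,\eta)$ varies by at most a factor 2. The real and imaginary parts of $S$ have $O(T^3)$ intervals of monotonicity. So on each piece the variation of $S$ is $O(T^3)$ times its oscillation, and (7) gives
$$\int_{\mathbb R}|\varphi S'|\le CT^4\eta.\tag{8}$$

*Step 2: clusters of poles.* The Green function of $\mathbb H$ is
$$\mathcal G(\xi,\zeta)=\log\Big|\frac{\xi-\bar\zeta}{\xi-\zeta}\Big|=\log\coth\frac{d(\xi,\zeta)}2\le\kappa(|\xi/\zeta|),$$
where $d$ is hyperbolic distance. Note that $d(\xi,\zeta)\ge\big|\log|\xi/\zeta|\big|$.

By (7) and the maximum principle, $\log|S(\xi)|\le C+\sum_\zeta\mathcal G(\xi,\zeta)$, summed over the poles in $\mathbb H$. If $|\xi|\le2T^{-4}$, the poles of modulus above $\frac13$ contribute $O(1/T)$. If also $\log|S(\xi)|>T^{9/4}$, one of the at most $T^2/2$ other poles must have $\mathcal G(\xi,\zeta)\ge T^{1/4}$. Such points $\xi$ are therefore covered by hyperbolic discs whose diameters sum to at most
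$$\delta=3T^2\exp(-T^{1/4}).$$

Call a component $\Omega$ of $\{\xi\in\mathbb H:\log|S|>T^{9/4}\}$ a *cluster* if it contains a pole $\zeta_\Omega$ of modulus at most $T^{-4}$. A path in $\Omega$ from this pole cannot reach $|\xi|=2T^{-4}$, because $\delta<\log2$. So every cluster lies in $|\xi|<2T^{-4}$ and has hyperbolic diameter at most $\delta$.

Let $m_\Omega$ be the number of poles of $S$ in $\Omega$. Then $S$ maps $\Omega$ properly, with degree $m_\Omega$, onto a disc about infinity. By the Riemann–Hurwitz formula it has at least $m_\Omega-1$ critical points there. A pole of order $j$ counts as $j-1$ critical points, and is a pole of order $j+1$ of $S'$. Therefore
$$\#\{\text{poles of }S'\text{ in }\Omega\}-\#\{\text{zeros of }S'\text{ in }\Omega\}\le m_\Omega+1.\tag{9}$$

*Step 3: few poles are alone.* Suppose that a cluster contains just one zero $\zeta$ of $D(t\varphi)$. Then $x_0=t\varphi(\zeta)$ is a simple zero of exactly one $u_j$, and
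$$\operatorname{Res}_\zeta S=\frac{\sigma_j}{\gamma t^2E(\zeta)\varphi'(\zeta)u_j'(x_0)}.$$
The maximum principle for $(\xi-\zeta)S(\xi)$ on the cluster bounds the modulus of this residue by $\exp(T^{9/4})$. Hence $|u_j'(x_0)|\ge c\exp(-T^{9/4})$.

Let $u_j$ have $n_j$ zeros in $|x|\le t$. Dividing them out and using the maximum principle on $|x|\le\frac12$ gives $|u_j|\le10(12t)^{n_j}$ on $|x|\le2t$. Thus $|u_j'(x_0)|\le120(12t)^{n_j-1}$, which forces $n_j=O(T^{3/2})$.

There are therefore only $O(T^{3/2})$ such clusters. In every other cluster, $m_\Omega+1$ is at most $\frac32$ times the number of zeros of $D(t\varphi)$. So
$$\sum_\Omega(m_\Omega+1)\le\tfrac34N+O(T^{3/2}).\tag{10}$$

*Step 4: semicircles.* Let $b$ be the product of the factors $(\xi-\zeta)/(\xi-\bar\zeta)$ over the poles of $S'$ in $\mathbb H$, divided by the same product over the zeros of $S'$ in clusters. The Fejér–Riesz inequality applies to
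$$\psi=2\xi(\xi+i)^{-2}S'b,$$
and $|\psi|=|\varphi S'|$ on $\mathbb R$.

Take $r\in[C_1\eta,T^{-8}]$, with $C_1$ so large that (7) gives $|S(r)-S(-r)|\ge1$. If this interval is empty, (6) is trivial. Discard those $r$ for which $|\log(r/|\zeta|)|<T^{-3}$ for some pole $\zeta\in\mathbb H$ of modulus at most $\frac13$. They have logarithmic measure at most $1/T$.

On each remaining semicircle $|\xi|=r$, we have $\int|S'||d\xi|\ge1$ and $|2\xi(\xi+i)^{-2}|\ge r/2$. By (8), some point $\xi$ on it satisfies
$$-\log|b(\xi)|\ge\log(r/\eta)-O(\log T).$$
The left side is a signed sum of $O(T^3)$ Green functions. Poles outside clusters have modulus above $T^{-4}$ and contribute $O(1/T)$. Each cluster is at hyperbolic distance at least $T^{-3}/2$ from $\xi$, so $\mathcal G(\xi,\cdot)$ varies on it by at most $2T^3\delta$. By (9),
$$\log(r/\eta)-O(\log T)\le\sum_\Omega(m_\Omega+1)\,\kappa(r/|\zeta_\Omega|).$$
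Integrate against $dr/r$ over the remaining radii. Using (4) and (10), we obtain
$$\tfrac12\log^2(1/\eta)-O(T\log T)\le\frac{3\pi^2}8N+O(T^{3/2}),$$
which is (6). **Q.E.D.**

The matching construction has square denominators. It can be shared evenly among $k$ pairs of output neurons.

**Lemma 7.** *Fix $k\ge1$. There are functions $R_l=G_l/w_l^2$, $l=1,\dots,k$, where $G_l,w_l$ are real polynomials of degree $O(T^2)$, such that on $[-1,1]$:*

*(a) $\big|\sum_lR_l(x)-|x|\big|\le\epsilon$;*

*(b) $|R_l|$ and $w_l$ are at most $\exp O(T^2\log T)$;*

*(c) $w_l(x)\ge\exp\big[-\big(\frac2{9\pi^2k}+o(1)\big)T^3\big]$, and also $w_l(x)\ge(|x|/2)^{CT^2}$.*

**Proof:** It suffices to obtain error $T^C\epsilon$ in (a). Replacing $\epsilon$ by $\epsilon/T^{C+1}$ then leaves the other estimates unchanged.

*Step 1: one square denominator.* The identity $(r^2+2r-2)^2=r^3(r+4)+4(1-2r)$ defines the tetrahedral Belyi map of degree four,
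$$\Phi(r)=1-\frac{2r^3(r+4)}{(r^2+2r-2)^2}=-1+\frac{8(1-2r)}{(r^2+2r-2)^2}.$$
Its poles are $\sqrt3-1$ and $-\sqrt3-1$. With $p,\rho$ from Lemma 5, set
$$R(x)=x\,\chi(x)\,\Phi\big((\sqrt3-1)\rho(x)\big),\qquad\chi(x)=\frac{x^4}{(x^2+\epsilon^2)^2}.$$
Since $\rho(-x)=1/\rho(x)$, the two formulas for $\Phi$ give
$$\big|\Phi\big((\sqrt3-1)\rho(x)\big)-\operatorname{sgn}x\big|\le\frac{C\rho(|x|)^3}{(1-\rho(|x|))^2},\qquad0<|x|\le1.$$
Also $\chi\le\min(1,x^2/\epsilon^2)$ and $|x|(1-\chi)\le\epsilon$. Lemma 5 now gives $\big|R(x)-|x|\big|\le T^C\epsilon$.

Clearing denominators gives $R=G/w^2$, where
$$w(x)=(x^2+\epsilon^2)\,\frac{p(x)-p(-x)}x\,\big(p(-x)+(2+\sqrt3)p(x)\big),$$
and $G$ is $x^3$ times a fixed quartic form in $p(x)$ and $p(-x)$. Because $p$ is a square with positive coefficients, $w$ is positive on $\mathbb R$. For $x\in[-1,1]$ and complex $|z|\le1$,
$$w(x)\ge c\epsilon\,p(|x|)^2,\qquad|w(z)|\le\epsilon^{-2}p(|z|)^2,\qquad|G(z)|\le Cp(|z|)^4.\tag{11}$$
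The first bound uses the estimate of $1-\rho$. The second uses
$$|(p(z)-p(-z))/z|\le2p'(|z|)\le4(m+1)p(|z|)/\epsilon.$$

*Step 2: sharing the zeros.* Let $M(r)$ be the geometric mean of $|w|$ on $|z|=r$. By Jensen's formula, it is the leading coefficient of $w$ times $\prod_\zeta\max(r,|\zeta|)$, taken over the zeros of $w$. By (11), for $x\in[-1,1]$,
$$2^{-\deg w}w(x)\le M(|x|)\le\epsilon^{-4}w(x).\tag{12}$$
Consequently
$$\log M(r)=4\sum_j\log\max(r,a_j)+O(T^2),\qquad0\le r\le1.\tag{13}$$

Give each zero the weight $\log^+(1/|\zeta|)$. By (13) and Lemma 5, the total weight is
$$\log\frac{M(1)}{M(0)}\sim\frac{2T^3}{9\pi^2}.$$
We claim that every annulus $r\le|z|\le er$ has weight $O(T^{5/2})$.

The zeros with $|\zeta|\ge e^{-\sqrt T}$ have weight $O(T^{5/2})$ altogether, so suppose that $\log r\le-\sqrt T$. Take the second difference of (13) in $\log r$, with step $\sqrt T$. An interval of length $2\sqrt T$ contains $O(T^{3/2})$ of the numbers $\log a_j$, so the result is $O(T^2)$. Every zero contributes a non-negative amount, and each zero in the annulus contributes at least $\sqrt T-1$. Hence the annulus contains $O(T^{3/2})$ zeros. Since (13) also gives
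$$\sum_\zeta\log^+(\epsilon/|\zeta|)=\log\frac{M(\epsilon)}{M(0)}=O(T^2),$$
the claim follows.

We can therefore choose radii $r_1<\dots<r_{k-1}<\frac12$ that divide the zeros into groups $Z_1,\dots,Z_k$, each of weight $(\frac2{9\pi^2k}+o(1))T^3$. Moving each $\log r_l$ by at most 1, we also arrange that $|\log(|\zeta|/r_l)|\ge c/T^2$ for every zero. Put
$$w_l(x)=\prod_{\zeta\in Z_l}\frac{x-\zeta}{\max(1,|\zeta|)}.$$
This is a real polynomial, positive on $\mathbb R$ and at most $2^{\deg w}$ on $[-1,1]$.

The numbers $|x-\zeta|/\max(|x|,|\zeta|)$ are at most 2, and by (12) their product is at least $\epsilon^4$. Every subproduct is thus at least $e^{-O(T^2)}$, and
$$w_l(x)\ge e^{-O(T^2)}\prod_{\zeta\in Z_l}\frac{\max(|x|,|\zeta|)}{\max(1,|\zeta|)}.$$
Each factor is at least $\min(1,|\zeta|)$ and at least $|x|$. This proves (c).

*Step 3: partial fractions.* Let $R_l$ be the sum of the principal parts of $R$ at $Z_l$, and add the polynomial part of $R$ to $R_k$. These functions have the required form and sum to $R$. It remains to bound them.

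Given $x\in[-1,1]$ and $l<k$, choose a radius $r$ in the middle half of the zero-free annulus about $r_l$, with $\big|r-|x|\big|\ge cr/T^2$. On $|z|=r$ we have $|z-\zeta|\ge cT^{-2}\max(r,|\zeta|)$ for all zeros. By (11) and (12), $|R(z)|\le\exp O(T^2\log T)$ there. Now
$$\frac1{2\pi i}\oint_{|z|=r}\frac{R(z)}{x-z}\,dz=R_1(x)+\dots+R_l(x)-R(x)\mathbf 1_{\{|x|<r\}}.$$
This bounds all the partial sums, and (b) follows. **Q.E.D.**

### 3.3 CGNN Approximation of a Corner

When all the outputs are positive, a pole very close to the corner is much more costly.

**Lemma 8.** *Fix $K$ and a real $\gamma\ne0$. Let $n\ge T$ be an integer, and let $u_1,\dots,u_K$ be real polynomials of degree at most $n$. Suppose that, for some real $\alpha,\beta$,*
$$e^{-n}\le u_i\le2,\qquad\Big|\sum_i\frac1{u_i(x)}-\alpha-\beta x-\gamma|x|\Big|\le2\epsilon\qquad\text{on }[-1,1].$$
*Then $n\ge\epsilon^{-c_0/K}$ for small $\epsilon$, with $c_0>0$ absolute. If $K=1$, then $n\ge c/\epsilon$.*

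**Proof:** First let $K=1$. Put $V=\alpha+\beta x$ and $Y=1/u_1-V$. Then
$$Y=V-u_1(V^2-Y^2),\qquad Y^2=\gamma^2x^2+O(\epsilon).$$
So the polynomial $V-u_1(V^2-\gamma^2x^2)$, of degree at most $n+2$, is within $O(\epsilon)$ of $\gamma|x|$. Bernstein's theorem gives $n\ge c/\epsilon$.

For general $K$, let $d_i$ be the least modulus of a zero of $u_i$. Order the indices so that $d_1\le\dots\le d_K\le d_{K+1}=\infty$, and put
$$r_i=\tfrac14\min(1,d_{i+1}),\qquad0\le i\le K.$$
For $l>i$ we have $|u_l|\ge(2e)^{-n}$ on the disc $|x|\le2r_i$. Hence $\sum_{l>i}1/u_l$ is within $K(2e)^n2^{-5n}\le\epsilon$ of its Taylor polynomial of degree $5n$ on $[-r_i,r_i]$.

For $i=0$, Bernstein's theorem gives $r_0\le Cn\epsilon$. Either $n\ge c/\epsilon$, and we are done, or
$$d_1\le Cn\epsilon.\tag{14}$$

For $i\ge1$, the function $F_i=\sum_{l\le i}1/u_l$ is within $3\epsilon$ of a polynomial $Q_i$ of degree at most $5n$ on $[0,r_i]$, because $|x|=x$ there. As $F_i\ge\frac12$, we have $\frac12\le Q_i/F_i\le2$ on that interval.

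Apply Lemma 4, with degree bound $5n$, to all the $u_i$ and $Q_i$. Suppose that some $x\in[d_1,\frac14]$ avoids all the exceptional sets. Let $i$ be the largest index with $d_i\le x$. Then $x\le d_{i+1}/(10n)$, so $x\le r_i$. The conclusion of Lemma 4 for $u_1,\dots,u_i$ gives $F_i(x)\le F_i(0)/10$. Its conclusion for $Q_i$ gives
$$F_i(x)\ge\tfrac12Q_i(x)\ge\tfrac14Q_i(0)\ge\tfrac18F_i(0).$$
This is a contradiction. Thus $\log(1/(4d_1))\le CK\log(5n)$ with $C$ absolute, and (14) completes the proof. **Q.E.D.**

## 4 Approximation of Functions of $s$ Variables

Lemma 6 gives zeros near one crease at one scale. To add up their cost over all creases and scales, we move away from a crossing point along a staircase with rapidly growing steps.

**Theorem 1.** *Fix $L,K$ and a function $f$ of the form (3). Let a network (2), with any polarities and any clamping constant, have potential at most $B$ and approximate $f$ uniformly within $\epsilon$. Then*
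$$\log B\ge\frac{4\mu}{9\pi^2K}\,T^3-O(T^{11/4}).$$

**Proof:** We may assume that $\log B\le\mu T^3$. Let $X^*$ be an interior point on $\mu$ creases, which we number $1,\dots,\mu$. Choose generic $e_1,e_2$ and small $h$ in Lemma 1. On the resulting square, $f$ is an affine function plus
$$\sum_{j\le\mu}\gamma_j|\alpha_jz_1+\beta_jz_2|,$$
where $\alpha_j\beta_j\ne0$ and the ratios $\alpha_j/\beta_j$ are distinct. For $s=1$, any non-zero $e_1,e_2$ will do. The polynomial $D=\prod_iu_i$ has degree $O(T^3)$, and on the square
$$(3B)^{-K}\le D\le2^K.\tag{15}$$

Put $\tau=T^{3/4}$, $t_\nu=\epsilon e^{\nu\tau}$ and $\nu_0=\lfloor T/\tau\rfloor-2$, so that $t_{\nu_0+1}\le e^{-\tau}$. Say that a point has *level* $\nu$ if it lies in $[0,2t_\nu]^2$ and has a coordinate at least $t_\nu$. We claim that for each point $Z$ of level $\nu$, $1\le\nu\le\nu_0$, there is a point $Z'$ of level $\nu+1$ with
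$$\log\frac{D(Z')}{D(Z)}\ge\frac{4\mu}{3\pi^2}\nu^2\tau^3-O(T^{9/4}\log T).\tag{16}$$

Freeze a coordinate of $Z$ that is at least $t_\nu$. Regard $D$ as a polynomial in the other coordinate, whose present value is $z$. This line meets the $\mu$ creases at points of modulus $O(t_\nu)$, mutually at least $3ct_\nu$ apart for a small $c$. Apply Lemma 6 at each of them with $t=ct_\nu$. It shows that $D$ has at least
$$\frac{4\mu}{3\pi^2}(\nu\tau)^2-O(T^{3/2})$$
zeros of modulus at most $Ct_\nu$.

Choose $z'\in[t_{\nu+1},2t_{\nu+1}]$ at distance at least $ct_{\nu+1}/T^3$ from every zero. Let $Z'$ be the corresponding point of the line. The left side of (16) is $\sum_\zeta\log|(z'-\zeta)/(z-\zeta)|$, and its terms are of three kinds.

- Each zero with $|\zeta|\le Ct_\nu$ contributes at least $\tau-O(1)$.
- The zeros with $|\zeta|\ge T^3t_{\nu+1}$ contribute $O(1)$ altogether.
- Each remaining zero contributes at least $-O(\log T)$. These zeros have modulus at most $e^{-\tau/2}$. By Jensen's formula, (15), and the bound $|D|\le10^K$ on the unit disc, there are $O(T^3/\tau)=O(T^{9/4})$ of them.

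This proves (16). Start at $(t_1,0)$ and sum (16) over $\nu\le\nu_0$. By (15),
$$K\log(6B)\ge\frac{4\mu}{9\pi^2}T^3-O(T^{11/4}).$$
**Q.E.D.**

We now construct the networks.

**Theorem 2.** *Fix $k\ge1$ and a function $f$ of the form (3). There is a BGNN with one hidden layer of $O(T^{3s})$ neurons, and with $k$ positive and $k$ negative output neurons, that approximates $f$ uniformly within $\epsilon$ and has potential at most*
$$\exp\Big[\Big(\frac{2\bar\mu}{9\pi^2k}+o(1)\Big)T^3\Big].$$

**Proof:** Rescale the $\gamma_j$ so that $|\ell_j|\le1$ on the cube for $j\ge1$. Apply Lemma 7 with accuracy $\epsilon/(2\sum|\gamma_j|)$. Put
$$F_l=\sum_{j=1}^J\gamma_jR_l(\ell_j),\qquad W_l=\prod_{j=1}^Jw_l(\ell_j),$$
and add $\ell_0$ to $F_1$. Then $|f-\sum_lF_l|\le\epsilon/2$. Both $W_l$ and $F_lW_l^2$ are polynomials of degree $O(T^2)$. On the cube, $W_l$ and $|F_l|$ are at most $\exp O(T^2\log T)$.

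By compactness there is $\eta_0>0$ such that, at each point of the cube, at most $\bar\mu$ of the numbers $|\ell_1|,\dots,|\ell_J|$ are below $\eta_0$. The two bounds in Lemma 7(c) give
$$W_l\ge\exp\Big[-\Big(\frac{2\bar\mu}{9\pi^2k}+o(1)\Big)T^3\Big].\tag{17}$$

Let $\delta=\exp(-T^{5/2})$, and define the polynomials
$$u_l=\delta W_l,\qquad v_l=\delta W_l+\delta^2F_lW_l^2.$$
They satisfy
$$\frac1{u_l}-\frac1{v_l}=\frac{F_l}{1+\delta F_lW_l}=F_l+o(\epsilon).$$
Both are at most $\exp(-T^{5/2}/2)$ on the cube, and both obey the lower bound (17).

Apply Lemma 2 to them, after scaling, with $n=O(T^2)$ and $N=\lceil C_2T^3\rceil$. Since $(CN/n)^{Cn}=\exp O(T^2\log T)$, we obtain sums $\tilde u_l,\tilde v_l$ of the form (5) with $\|\tilde u_l\|,\|\tilde v_l\|\le1$ and with errors at most $2^{-N}$. If $C_2$ is large enough, these sums are positive, and their reciprocals differ from $1/u_l$ and $1/v_l$ by $o(\epsilon)$.

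Lemma 3(a) gives positive output neurons with $A=1/\tilde u_l-1$ and negative ones with $A=1/\tilde v_l-1$. They share a hidden layer of $2(N+1)^s$ neurons. The output is $\sum_lF_l+o(\epsilon)$, and (17) bounds the potential. **Q.E.D.**

Theorem 1 with $K=2k$ and Theorem 2 together give the exact rate.

**Theorem 3.** *Fix $L\ge1$, $k\ge1$ and a function (3) with $\mu=\bar\mu$. Consider the BGNNs with at most $L$ hidden layers, and with $k$ positive and $k$ negative output neurons, that approximate it uniformly within $\epsilon$. The infimum $B(\epsilon)$ of their potentials satisfies*
$$\lim_{\epsilon\to0}\frac{\log B(\epsilon)}{\log^3(1/\epsilon)}=\frac{2\mu}{9\pi^2k}.$$
*Allowing a clamping constant does not change the limit.*

The clamped network behaves very differently.

**Theorem 4.** *Fix $L\ge1$, $K\ge1$ and a function (3). Consider the CGNNs with at most $L$ hidden layers and $K$ output neurons that approximate it uniformly within $\epsilon$. For small $\epsilon$, the infimum $B_{\rm cl}(\epsilon)$ of their potentials satisfies*
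$$\epsilon^{-c_1/K}\le\log B_{\rm cl}(\epsilon)\le C/\epsilon,$$
*with $c_1>0$ absolute. If $K=1$, then $\log B_{\rm cl}(\epsilon)=\Theta(1/\epsilon)$.*

**Proof:** Apply Lemma 1 at an interior point lying on exactly one crease, with $e_1$ transverse to that crease, $e_2=0$ and $h$ small. The hypotheses of Lemma 8 then hold with $n=O(\log B+T)$. This gives both lower bounds.

For the upper bound, Jackson's theorem gives a polynomial within $\epsilon/2$ of $f$, of degree at most $n=\lceil C/\epsilon\rceil$. Apply Lemma 2 with $N$ a large constant multiple of $n$. We obtain a sum $g$ within $\epsilon$ of $f$, with $\|g\|\le e^{O(1/\epsilon)}$. Lemma 3(b) and a clamping constant realize $g$ with one hidden layer and one output neuron. Any further outputs are left idle. **Q.E.D.**

## 5 Conclusions

The BGNN and the CGNN approximate the same functions, but they need very different numbers of stored spikes. For the targets (3), with fixed numbers of layers and outputs, one negative output neuron reduces the logarithm of the potential from at least a power of $1/\epsilon$ to order $\log^3(1/\epsilon)$.

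Theorem 3 also shows how far the constructions of [4] can be improved in this respect. For $\sum_i|x_i-\frac12|$ the optimal constant is $2s/(9\pi^2k)$ at every fixed depth. Using $s$ hidden layers in place of one leaves it unchanged, whereas using $s$ pairs of output neurons removes its dependence on $s$.

We have not determined the exact constant for unequal numbers of positive and negative outputs, or when $\mu<\bar\mu$. We also do not know whether the CGNN needs $\log B$ of order $1/\epsilon$ for every fixed $K\ge2$.

## Appendix: Proofs of the Technical Lemmas

**Proof of Lemma 1:** Put $E_d=\{e^w:|w|\le d\}$. For $d\le1$ this set is convex, because the tangent to its boundary $\exp(de^{i\theta})$ has the non-decreasing direction $\theta+d\sin\theta+\pi/2$.

Let $\delta=2^{-L}$, and take a complex neighborhood of $X^*$ on which $x_i/x_i^*\in E_\delta$ for all $i$. We claim that a neuron $l$ layers above the input either vanishes identically, or is holomorphic there with $q(X^*)>0$ and $q/q(X^*)\in E_{2^l\delta}$.

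To see this, divide the numerator and denominator of (1) by their values at $X^*$. Each becomes a convex combination of 1 and of earlier ratios. By induction both lie in $E_{2^{l-1}\delta}$, which is convex for $l\le L+1$. Their quotient lies in $E_{2^l\delta}$, as claimed.

Thus each output neuron has $|1-q_i|\le1+e^2<9$ on the neighborhood. Choose $h$ so that the neighborhood contains the image of $|z_1|,|z_2|\le2$. Let $u_i$ be the Taylor polynomial of $1-q_i$ of total degree $n$. Cauchy's estimate on complex lines through the origin gives error at most $9\cdot2^{-n}$ on the unit polydisc.

Choose $n=O(\log(B/\epsilon))$ so that this error is at most $\epsilon/(6KB^2)$. On the real square we have $1/(2B)\le1-q_i\le1$ and $A_i=1/(1-q_i)-1$. All the assertions follow. **Q.E.D.**

**Proof of Lemma 2:** Let $t_0,\dots,t_N$ be the Chebyshev nodes of $[0,1]$. For $m\le n$, write the coefficient of $t^m$ in a polynomial $Q$ of degree at most $N$ as $\sum_j\omega_{mj}Q(t_j)$. Take $Q(t_j)=\operatorname{sgn}\omega_{mj}$. The growth inequality and Cauchy's estimate on $|t|=(n/N)^2$ give
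$$\sum_j|\omega_{mj}|\le C\log(2N)\,e^{2n}(N/n)^{2n}\le(CN/n)^{Cn}.$$

Use the vectors $b=(t_{j_1},\dots,t_{j_s})/(2s)$. Since $0\le b\cdot X\le\frac12$,
$$\Big|\frac1{1+b\cdot X}-\sum_{d=0}^N(-b\cdot X)^d\Big|\le2^{-N}.$$
Let $\mathbf m$ be a multi-index with $|\mathbf m|\le n$. Summing the truncated series with weights $\prod_i\omega_{m_ij_i}$ gives exactly
$$(-2s)^{-|\mathbf m|}\frac{|\mathbf m|!}{\mathbf m!}X^{\mathbf m}.$$
This proves the lemma for monomials. The absolute coefficients of $P$ sum to at most $C^n$, by the growth inequality in each variable and Cauchy's estimate. Summing over the monomials finishes the proof. **Q.E.D.**

**Proof of Lemma 3:** Put $h_b=1/(1+b\cdot X)$. Use positive hidden neurons with probabilities
$$\frac{h_b}2=\frac1{2+2b\cdot X},\qquad\frac{1-h_b}2=\frac{b\cdot X}{2+2b\cdot X}.$$
For (a), take the output probability
$$q=1-g=\Big(1-\sum_{d_b>0}d_b\Big)+\sum_{d_b>0}d_b(1-h_b)+\sum_{d_b<0}|d_b|h_b.$$
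For (b), take $q=g^+/(1+g^+)$, as in [4], where
$$g^+=\sum_{d_b>0}d_bh_b+\sum_{d_b<0}|d_b|(1-h_b).$$
These expressions have the form (1), with the constant term of each denominator serving as the firing rate.

To meet the constraint on outgoing weights, multiply numerator and denominator by $\theta$ in the hidden layer and by $\theta^2$ in the output layer. The probabilities do not change. An input neuron has firing rate 1 and outgoing weight $O(\theta)$. A hidden neuron has firing rate $2\theta$ and outgoing weight $O(\theta^2)$. So a small $\theta>0$ gives an admissible network. **Q.E.D.**

**Proof of Lemma 4:** The case of constant $U$ is trivial. Otherwise let $d=d_1\le d_2\le\cdots$ be the moduli of the zeros. For $x\le d/(2n)$ we have $|U(x)/U(0)|\ge(1-\frac1{2n})^n\ge\frac12$. Put the interval $[d/(2n),100d]$ into the exceptional set.

For $x\ge d$, define
$$H(x)=\sum_j\min(1,x/d_j)\in[1,n],\qquad\Delta(x)=\sum_j\kappa(x/d_j).$$
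The terms of $\Delta$ with $x\le d_j/2$ sum to at most $3xH'(x)$ almost everywhere. If $x>d_j/2$, then $H(x)\ge j/2$. By (4),
$$\int_d^\infty\frac{\Delta}{H}\,\frac{dx}x\le3\log n+\sum_{j\le n}\frac{\pi^2}j.$$
So outside a set of logarithmic measure $O(\log n)$,
$$\Delta\le\frac H3\le\frac12\sum_j\log(1+x/d_j).$$
For such $x\ge100d$,
$$\log\Big|\frac{U(x)}{U(0)}\Big|\ge\sum_j\log(1+x/d_j)-\Delta(x)\ge\tfrac12\log(1+x/d)\ge\log10.$$
**Q.E.D.**

**Proof of Lemma 5:** Put $v_j=\pi\sqrt{6j}$. The gaps between the $v_j$ are bounded, so $v_m=T+2\log T+O(1)$ and $m\sim T^2/(6\pi^2)$. This gives the bound on $p(1)$. The mean of the $v_j$ is $(\frac23+o(1))T$, so
$$\log p(0)=2\sum_j(v_j-T)\sim-\frac{T^3}{9\pi^2}.$$

For $x>0$, every factor $((a_j-x)/(a_j+x))^2$ of $\rho$ lies in $[0,1]$. If $x\le\epsilon$, the factor with $j=0$ gives $1-\rho\ge x/\epsilon$. If $\epsilon\le x\le1$, some $a_j$ is within a bounded factor of $x$, which gives $1-\rho\ge c$.

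For the last estimate, write $x=\epsilon e^v$ and $U=2\log T$. The estimate is trivial if $v\le U$. If $U\le v\le T$ and $0<\theta\le U$, at least $2v\theta/(3\pi^2)-1$ of the $v_j$ lie within $\theta$ of $v$. Since $\kappa(e^u)=\int_{|u|}^\infty d\theta/\sinh\theta$,
$$-\log\rho(x)=2\sum_j\kappa(e^{v-v_j})\ge2\int_{1/T}^U\Big(\frac{2v\theta}{3\pi^2}-1\Big)\frac{d\theta}{\sinh\theta}=\frac v3-O(\log T).$$
Here we used $\int_0^\infty\theta\,d\theta/\sinh\theta=\pi^2/4$. Hence $x\rho(x)^3\le T^C\epsilon$. **Q.E.D.**
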